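# Beyond Maximum Likelihood: The Price of Efficient Prediction under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a class of probability forecasts is convex, maximum likelihood is a convex program. We show that this does not make near-minimax sequential prediction tractable, and we determine how much is lost. For binary sequences of length $n$, every forecaster that makes polynomially many calls to a convex optimization oracle has regret at least $n^{2/3}$ on some convex class whose minimax regret is $\tilde O(n^{1/3})$. More generally, over convex classes with minimax regret at most $R$, the best regret achievable in polynomial time is $\tilde\Theta(\sqrt{nR})$ whenever $n^{1/3}\log^2 n\le R\le n$. If all forecasts lie in $[\rho,1-\rho]$, the best achievable multiple of the minimax regret is $1/\rho$, up to a factor $O(\log(1/\rho))$, for large $n$. The upper bounds are attained by fitting the class to a mixture of real and synthetic labels. We also show that, for explicitly given polytopes, approximating the minimax regret within $n^{1/3-\delta}$ is NP-hard.

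## 1 INTRODUCTION

Sequential prediction under logarithmic loss underlies universal compression, gambling, and model selection by minimum description length (Rissanen, 1996; Cesa-Bianchi and Lugosi, 2006; Grünwald, 2007). Its minimax strategy is known exactly: it is the normalized maximum likelihood (NML) distribution of Shtarkov (1987). Evaluating this strategy directly requires a sum over all continuations of the sequence.

Efficient substitutes exist for particular models, including multinomials (Kontkanen and Myllymäki, 2007), finite mixtures (Kalai and Vempala, 2002), and monotone sequences (Kotłowski et al., 2016). All of these classes are convex. Convexity is also enough in the Gaussian version of the problem, studied by Mourtada (2023). There the NML density of a convex set $K$ is proportional to $\exp(-\mathrm{dist}(y,K)^2/2)$, which is log-concave and can be sampled efficiently.

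For discrete outcomes, however, general methods based on a maximum likelihood oracle have regret bounds polynomially above the minimax rate (Bhatt et al., 2023). Known oracle lower bounds, such as that of Hazan and Koren (2016), use non-convex classes and contexts that are unknown in advance. See Appendix F for a fuller discussion. This leaves a basic question:

> *"If we can optimize over a convex class, can we predict almost as well as its minimax strategy?"*

We show that the answer is no, even for binary outcomes and a fixed design.

**Contribution.**

- We prove an unconditional lower bound for forecasters with exact access to convex optimization over the class. With polynomially many queries, their regret can exceed the minimax regret by a factor $\tilde\Omega(n^{1/3})$. Any constant factor requires $e^{\Omega(n)}$ queries (Section 3).
- We give a polynomial-time forecaster that matches this bound up to a logarithmic factor, both in terms of the minimax regret and in terms of the smallest probability in the class (Section 4).
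- We show that the minimax regret of an explicit polytope is NP-hard to approximate within $n^{1/3-\delta}$ (Section 5).

## 2 MOTIVATION: OVERFITTING RARE EVENTS

In round $t=1,\dots,n$, a forecaster announces $\hat y_t\in[0,1]$, observes $y_t\in\{0,1\}$, and pays $\ell(\hat y_t,y_t)$, where $\ell(a,1)=-\log a$ and $\ell(a,0)=-\log(1-a)$. A *class* is a nonempty compact set $K\subseteq[0,1]^n$. For example, it may list the values of a family of functions on $n$ known covariates. We write

$$L_t(f)=\sum_{r\le t}\ell(f_r,y_r),\qquad P_f(y)=e^{-L_n(f)},\qquad \mathrm{Reg}(K,y)=\sum_{t=1}^n\ell(\hat y_t,y_t)-\min_{f\in K}L_n(f).$$

By Shtarkov (1987), the minimax regret equals

$$\mathcal R(K)=\log\sum_{y\in\{0,1\}^n}\max_{f\in K}P_f(y).$$

In the Gaussian model, translating a class leaves its minimax regret unchanged. For binary outcomes it can change the regret by an arbitrarily large factor, as the next lemma shows (proof in Appendix B). A scalar added to a vector is added to every coordinate.

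**Lemma 2.1 (Effect of Translation).** *Let $\rho\le1/8$, let $s=\rho m$ be a positive integer, and let*

$$\mathcal U=\{u\in[0,1]^m:\ \|u\|_1\le s\}.$$

*Then $\mathcal R(\tfrac14+\rho\,\mathcal U)\le4\rho s$, while $\mathcal R(\rho+\rho\,\mathcal U)\ge s/3$.*

At base rate $\rho$, about $s$ ones occur, and the perturbation $\rho u$ can double the probability of each of them in hindsight. At base rate $1/4$, the same perturbation is worth very little. The minimax regret therefore depends on whether such perturbations are available at points of $K$ with many small coordinates. Finding those points is a sparsity problem, and convexity does not make it easy.

## 3 LOWER BOUND FOR ORACLE FORECASTERS

We give the forecaster a strong form of access to the class.

**Definition 3.1 (Oracle Forecaster).** A *query* is a lower semicontinuous convex function $\psi:[0,1]^n\to\mathbb R\cup\{+\infty\}$ that is finite on $(0,1)^n$. An *oracle* for a convex class $K$ is a fixed map sending each query to one of its minimizers over $K$. A *$Q$-query forecaster* is a randomized forecaster that sees $K$ only through an oracle and makes at most $Q$ queries in total, whatever the answers. All maps are assumed measurable.

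Queries include weighted and penalized maximum likelihood, linear optimization, and Euclidean projection, and hence also membership and separation. For strictly convex queries the oracle has no freedom in its answer. The lower bound places no limit on computation between queries.

**Theorem 3.1 (Oracle Lower Bound).** *There are universal constants $c,C>0$ with the following property. Let $n\ge2$, $Q\ge1$ and $0<\rho\le1/8$ satisfy $\log(nQ)\le c\rho^3n$. For every $Q$-query forecaster there are a polytope $K\subseteq[\rho,1/2]^n$, an oracle for $K$, and a sequence $y$ such that*

$$\mathcal R(K)\le C\rho^2n\log(1/\rho),\qquad \mathbb E\,\mathrm{Reg}(K,y)\ge \rho n/25 .$$

**Corollary 3.1.1 (Lower Bound at a Given Minimax Regret).** *There is a universal $c'>0$ with the following property. Let $n\ge2$, $1\le R\le n$ and $\Lambda=\log(en/R)$, and suppose that $\log(nQ)\le c'R^{3/2}n^{-1/2}\Lambda^{-3/2}$. Then every $Q$-query forecaster has*

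$$\mathbb E\,\mathrm{Reg}(K,y)\ge c'\sqrt{nR/\Lambda}$$

*for some polytope $K$ with $\mathcal R(K)\le R$, some oracle, and some $y$.*

The proofs are in Appendix C. For polynomial $Q$ and large $n$, the corollary covers every $R\ge n^{1/3}\log^2n$. At that endpoint it gives regret at least $n^{2/3}$. Taking $\rho$ to be a small constant in Theorem 3.1 shows that a guarantee of the form $O(\mathcal R(K))+o(n)$ requires $e^{\Omega(n)}$ queries.

The construction divides time into blocks. In each block, a short secret determines a large set of rounds with base rate $\rho$. The class contains one forecast that overfits the ones in every block, and a strategy that knows $K$ can follow it. The part of $K$ that the oracle reveals permits full overfitting in a future block only at points with few small coordinates in that block. The secret violates this restriction, yet with high probability it satisfies any single linear inequality derived from it. The oracle's answers therefore do not expose the overfitted forecast until it is too late to use.

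## 4 A MATCHING FORECASTER

Suppose first that $K\subseteq[\rho,1-\rho]^n$, and set $\eta=\rho/4$. We attach a real-valued synthetic label $\xi_r$ to each unobserved round and define the mixed loss

$$M_t(f;\xi)=\eta L_{t-1}(f)+\sum_{r>t}|\xi_r-f_r|.$$

Let $f^\xi$ be the oracle's minimizer of $M_t(\cdot\,;\xi)$. The synthetic labels $\xi=(\xi_t,\dots,\xi_n)$ are drawn from the density

$$\pi_t(\xi)\propto e^{-U_t(\xi)},\qquad U_t(\xi)=\min_{f\in K}\big\{M_t(f;\xi)+|\xi_t-f_t|\big\},$$

and the prediction is

$$\hat y_t=\mathbb E_{\xi\sim\pi_t}\big[f_t^\xi\big].\tag{1}$$

Thus the current synthetic label $\xi_t$ is sampled and then left out of the fit. The function $U_t$ is convex, so $\pi_t$ can be sampled efficiently.

The analysis compares the synthetic model with the real one. Let $p(x)=\frac12e^{-|x|}$ be the Laplace density.

**Lemma 4.1 (Comparison).** *For every class $K\subseteq[0,1]^n$,*

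$$\int_{\mathbb R^n}\max_{f\in K}\prod_{t=1}^np(\xi_t-f_t)\,d\xi\le e^{\mathcal R(K)}.$$

**Theorem 4.2 (Regret with a Probability Floor).** *For every convex class $K\subseteq[\rho,1-\rho]^n$, every oracle, and every $y$, the forecaster (1) satisfies*

$$\mathrm{Reg}(K,y)\le 4\mathcal R(K)/\rho .$$

*A randomized implementation uses $\mathrm{poly}(n,1/\rho)$ queries and arithmetic operations, and has expected regret at most $4\mathcal R(K)/\rho+1$.*

**Corollary 4.2.1 (Regret for Every Convex Class).** *There is a forecaster using $\mathrm{poly}(n)$ queries and arithmetic operations such that, for every convex class $K\subseteq[0,1]^n$, every oracle, and every $y$,*

$$\mathbb E\,\mathrm{Reg}(K,y)\le12\sqrt{n\max\{\mathcal R(K),1\}}.$$

*It does not need to know $\mathcal R(K)$.*

The proofs are in Appendix D. Wherever Theorem 3.1 applies, the multiplier $4/\rho$ is optimal up to $O(\log(1/\rho))$. Wherever Corollary 3.1.1 applies, the bound $\sqrt{nR}$ is optimal up to $O(\sqrt{\log(en/R)})$.

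## 5 EXPLICIT CLASSES

The quantity $\mathcal R(K)$ is also the complexity penalty in minimum description length. Lemma 2.1 leads to a hardness result for this penalty that involves no oracle. See Appendix E for the proof.

**Theorem 5.1 (Hardness of Approximation).** *For every $\delta\in(0,1/3)$, it is NP-hard to approximate $\mathcal R(K)$ within a factor $n^{1/3-\delta}$. This holds when $K\subseteq[0,1]^n$ is given as an affine image of a polytope defined by $O(n)$ rational linear inequalities.*

## 6 CONCLUSION

For convex classes with minimax regret above $n^{1/3}$, the best general guarantee available in polynomial time is the geometric mean of the minimax regret and the horizon, up to logarithmic factors. Small probabilities cause the loss. With a constant probability floor, a constant multiple of the minimax regret is attainable, and the best multiple grows essentially as the inverse of the floor. It remains open to determine the efficient regret below $n^{1/3}$ and for larger alphabets.

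---

## A LIMITATIONS

1. Our bounds are tight only for $R\ge\tilde\Omega(n^{1/3})$. The worst-case ratio of efficient regret to $\max\{\mathcal R(K),1\}$ is placed between $\tilde\Omega(n^{1/3})$ and $O(n^{1/2})$.
2. Theorem 3.1 concerns methods that access the class through optimization. Particular classes can be easier. For explicit classes we prove hardness of approximating the minimax value, and we do not prove hardness of forecasting.
3. The running time in Theorem 4.2 is a large polynomial.

## B ELEMENTARY ESTIMATES

### B.1 Lemmata

**Lemma B.1.** *If $0<f^\circ_t\le f_t\le1$ for all $t$, then for every $y$,*

$$P_f(y)\le P_{f^\circ}(y)\exp\Big(\sum_t\frac{f_t-f_t^\circ}{f_t^\circ}\Big).$$

*Proof.* A round with $y_t=0$ contributes a likelihood ratio of at most $1$. A round with $y_t=1$ contributes $1+(f_t-f^\circ_t)/f^\circ_t$. ∎

**Lemma B.2.** *If $X$ is binomial with mean $\mu\le s$ and $s\ge1$, then $\mathbb E\min\{X,s\}\ge\mu/2$.*

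*Proof.* For $x\ge0$ we have $\min\{x,s\}\ge x-x^2/(4s)$. Moreover $\mathbb EX^2\le\mu+\mu^2\le2s\mu$. ∎

**Lemma B.3.** *Let $1/\rho$ be an integer and let $g:[0,1]^D\to[\rho,1]^n$ be affine. Suppose that the linear coefficients of each coordinate of $g$ are nonnegative and sum to at most $1$. Then*

$$\mathcal R\big(g([0,1]^D)\big)\le D\log(\rho^{-3}+1)+\rho^2n.$$

*Proof.* Round each parameter down to a multiple of $\rho^3$. Each coordinate of $g$ decreases by at most $\rho^3$ and stays at least $\rho$. By Lemma B.1, the original likelihood is at most $e^{\rho^2n}$ times the rounded one. There are $(\rho^{-3}+1)^D$ rounded parameters, and the likelihood of each sums to one over $y$. ∎

### B.2 Proof of Lemma 2.1

The first bound follows from Lemma B.1 with $f^\circ\equiv1/4$, after summing over $y$.

For the second, let $f^\circ\equiv\rho$, draw $y\sim P_{f^\circ}$, and let $X$ be the number of ones. Choosing $u$ to be the indicator of $\min\{X,s\}$ of them gives

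$$e^{\mathcal R(\rho+\rho\mathcal U)}=\mathbb E\max_{u\in\mathcal U}\frac{P_{\rho+\rho u}(y)}{P_{f^\circ}(y)}\ge\mathbb E\,2^{\min\{X,s\}}\ge2^{s/2}\ge e^{s/3},$$

by Jensen's inequality and Lemma B.2. ∎

## C PROOFS OF THE LOWER BOUNDS

By rounding $\rho$ up to a power of two and adjusting $C$, we may assume that $\rho=2^{-b}$ for an integer $b\ge3$. Define the integers

$$d=6b,\quad q=4\lceil2048\log(2n^3Q)\rceil,\quad k=\frac{dq}4,\quad s=\frac{dq}\rho,\quad m=\frac{dq}{\rho^2},\quad J=\Big\lfloor\frac nm\Big\rfloor,$$

and put $\varepsilon=e^{-q/8192}\le1/(2n^3Q)$.

For a small enough universal $c$, the hypothesis of Theorem 3.1 gives $q\le\rho^3n/3$. Since $d\rho\le9/4$, we obtain $m\le n$. Hence

$$n/2\le Jm\le n,\qquad J\rho s=Jdq\le\rho^2n,\qquad s\le d\rho^2n/3.\tag{2}$$

Let $\mathcal U$ be as in Lemma 2.1, and let

$$\Phi=\Big\{\varphi\in[0,1/q]^m:\ \sum_i\varphi_i=1\Big\}.$$

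A *random secret* is a vector $z\in\{0,1\}^k$ with independent $\mathrm{Bernoulli}(1/d)$ entries.

### C.1 Lemmata

We first construct a random vector in a $k$-dimensional subspace that has many zeros, although no fixed spread-out average of its coordinates is likely to be small.

**Lemma C.1.** *There is a nonnegative $m\times k$ matrix $A$ with unit row sums such that, for a random secret $z$:*

*(a) $\Pr[(Az)_i=0]\ge1/4$ for every $i$;*

*(b) $\Pr[\langle\varphi,Az\rangle<1/(8d)]\le\varepsilon$ for every $\varphi\in\Phi$.*

*Proof.* For each row $i$, draw $d$ independent uniform elements of $[k]$, and let $A_{ie}$ be the fraction equal to $e$. Call row $i$ *heavy* for $T\subseteq[k]$ if $\sum_{e\in T}A_{ie}\ge1/2$. When $|T|\le k/64$, a row is heavy with probability at most $2^d64^{-d/2}=4^{-d}$.

We have $\binom m{q/2}\le(8m/q)^{q/2}$ and $8m/q\le d\rho^{-3}=d2^{d/2}\le2^d$. The probability that some such $T$ has at least $q/2$ heavy rows is therefore at most

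$$2^k\cdot2^{dq/2}\cdot4^{-dq/2}=2^{-dq/4}<1.$$

Fix $A$ for which this does not occur. Each row has at most $d$ nonzero entries, so (a) follows from $(1-1/d)^d\ge1/4$.

For (b), let $\nu=A^\top\varphi$, a probability vector on $[k]$, and let $T=\{e:\nu_e>64/k\}$. Then $|T|\le k/64$, so the heavy rows carry $\varphi$-mass at most $1/2$. Consequently $\sum_{e\notin T}\nu_e\ge1/4$.

The variable $X=\sum_{e\notin T}\nu_ez_e$ satisfies $X\le\langle\varphi,Az\rangle$ and $\mathbb EX\ge1/(4d)$. Its summands are independent and lie in $[0,64/k]$. The multiplicative Chernoff bound gives

$$\Pr[X<\mathbb EX/2]\le\exp\Big(-\frac18\cdot\frac k{64}\cdot\frac1{4d}\Big)=\varepsilon.\qquad∎$$

A block of $m$ rounds is parametrized by a pair $(z,u)$ in $\mathcal P=[0,1]^k\times\mathcal U$, through the affine map

$$F(z,u)=\rho+\tfrac14Az+\rho u\ \in[\rho,1/2]^m.$$

Define two kinds of polytopes inside $\mathcal P$:

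$$V=\Big\{(z,u)\in\mathcal P:\ \langle\varphi,Az\rangle\ge\frac{\|u\|_1}{8ds}\ \text{ for all }\varphi\in\Phi\Big\},\qquad H(z)=\{z\}\times\mathcal U.$$

Note that $\|u\|_1$ is linear on $\mathcal U$, and that $V$ contains every pair $(z,0)$.

**Lemma C.2.** *For every linear functional $g$ on $\mathbb R^{k+m}$ and a random secret $z$,*

$$\Pr\Big[\max_{H(z)}g>\max_Vg\Big]\le\varepsilon.$$

*Proof.* The nonempty polytope $V$ is cut out of $\mathcal P$ by one inequality for each vertex of $\Phi$. Apply linear programming duality to these inequalities and normalize the multipliers. This gives $\mu\ge0$ and a single $\varphi\in\Phi$, depending only on $g$, such that

$$\max_Vg=\max_{(z',u)\in\mathcal P}\Big\{g(z',u)+\mu\Big(\langle\varphi,Az'\rangle-\frac{\|u\|_1}{8ds}\Big)\Big\}.$$

By Lemma C.1(b), $\langle\varphi,Az\rangle\ge1/(8d)$ with probability at least $1-\varepsilon$. On that event, the term multiplying $\mu$ is nonnegative throughout $H(z)$. Thus $g\le\max_Vg$ on $H(z)$. ∎

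### C.2 The Hard Instance

Split the first $Jm$ rounds into $J$ consecutive blocks. Draw independent random secrets $z_1,\dots,z_J$. Let $\bar f$ equal $F(z_j,0)$ on block $j$ and $1/2$ on the leftover rounds, and draw the labels $y\sim P_{\bar f}$.

In block $j$, consider the rounds $i$ with $(Az_j)_i=0$ and label $1$. Let $u_j\in\mathcal U$ be the indicator of the first $s$ of them, or of all of them if there are fewer. Put $w_j=(z_j,u_j)\in H(z_j)$ and

$$B_j=\{w_1\}\times\dots\times\{w_{j-1}\}\times H(z_j)\times V^{J-j}.$$

Extend $F$ blockwise, with value $1/2$ on the leftover rounds, and define

$$K_j=F\big(\mathrm{conv}(B_1\cup\dots\cup B_j)\big),\qquad K=K_J.$$

These are nested polytopes in $[\rho,1/2]^n$. The set $K_j$ is determined by $z_1,\dots,z_j$ and the labels *before* block $j$.

The class $K$ contains $f^\star=F(w_1,\dots,w_J)$. This forecast differs from $\bar f$ only in predicting $2\rho$ instead of $\rho$ on the selected ones. Hence

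$$L_n(\bar f)-L_n(f^\star)=\Gamma,\qquad\text{where }\ \Gamma=\log2\cdot\sum_j\|u_j\|_1.\tag{3}$$

**Lemma C.3.** *For every outcome of the secrets and labels, $\mathcal R(K)\le34\,d\rho^2n$.*

*Proof.* Each $f\in K$ is the image of a combination $\sum_j\lambda_jb_j$, where $b_j\in B_j$ and $\lambda$ is a probability vector. Put $\alpha_j=\sum_{i>j}\lambda_i$ and $\beta_j=\sum_{i<j}\lambda_i$. Since $V$ is convex, the parameter of block $j$ has the form

$$\alpha_j(z_j,u_j)+\lambda_j(z_j,u')+\beta_j(z'',u''),\qquad u'\in\mathcal U,\quad(z'',u'')\in V.$$

On this block we can therefore write

$$f=f^\circ+\rho\lambda_ju'+\rho\beta_ju'',\qquad f^\circ=\rho+\tfrac14A\zeta_j+\rho\alpha_ju_j,$$

where $\zeta_j=(1-\beta_j)z_j+\beta_jz''\in[0,1]^k$. We bound the exponent in Lemma B.1.

Since $f^\circ\ge\rho$, the term $\rho\lambda_ju'$ contributes at most $\lambda_js$. Over all blocks, these contributions sum to at most $s$.

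For the term $\rho\beta_ju''$, we may assume $\beta_j\|u''\|_1>0$. Fewer than $q$ coordinates satisfy $(Az'')_i<\|u''\|_1/(8ds)$, since otherwise the uniform distribution on $q$ of them would violate the definition of $V$. Each of these coordinates contributes at most $1$. All other coordinates have $f_i^\circ\ge\beta_j\|u''\|_1/(32ds)$, so together they contribute at most $32d\rho s$.

Finally, $f^\circ$ belongs to a fixed affine family with the $J(k+1)$ parameters $(\zeta_j,\alpha_j)_{j\le J}$, and Lemma B.3 applies to this family. Therefore

$$\mathcal R(K)\le s+J(q+32d\rho s)+J(k+1)\log(\rho^{-3}+1)+\rho^2n.$$

Now use (2), together with $k+1\le dq$ and $\log(\rho^{-3}+1)\le d$. The right side is at most $(\frac13+d^{-2}+32+1+d^{-1})\,d\rho^2n\le34\,d\rho^2n$. ∎

### C.3 Proof of Theorem 3.1

Lemma C.3 gives the bound on $\mathcal R(K)$. It remains to bound the forecaster's regret on the random instance.

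**The oracle.** Define an oracle $O_j$ for $K_j$ as follows. Given $\psi$, take the smallest $i\le j$ with $\min_{K_i}\psi=\min_{K_j}\psi$, and return the minimizer over $K_i$ of least Euclidean norm. Then

$$\min_{K_j}\psi=\min_K\psi\quad\Longrightarrow\quad O_j(\psi)=O_J(\psi).\tag{4}$$

The *real run* uses the fixed oracle $O_J$. The *ideal run* uses the same labels and random seed, but answers queries made during block $j$ with $O_j$. For this purpose the leftover rounds belong to block $J$.

**The two runs agree with high probability.** Consider the $r$-th query $\psi$ of the ideal run, and suppose it is made during block $j$. This event, the query, and $K_j$ are determined by the seed, the secrets $z_1,\dots,z_j$, and the labels of blocks $1,\dots,j$. Condition on these variables. The secrets $z_{j+1},\dots,z_J$ remain independent random secrets.

Let $\hat f=O_j(\psi)$. Since $\psi$ is finite in a neighborhood of $K_j$, there is a vector $g\in-\partial\psi(\hat f)$ such that $\hat f$ maximizes $\langle g,\cdot\rangle$ over $K_j$. Choose the one of least norm. Up to an additive constant, $\langle g,F(\cdot)\rangle$ is a sum of linear functionals $g_1,\dots,g_J$ of the block parameters. By Lemma C.2, with probability at least $1-J\varepsilon$,

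$$\max_{H(z_i)}g_i\le\max_Vg_i\qquad\text{for all }i>j.\tag{5}$$

Take any point of $B_{j'}$ with $j'>j$. Its first $j-1$ blocks are $w_1,\dots,w_{j-1}$, and its $j$-th block lies in $H(z_j)$. Each later block $i$ lies in $H(z_i)$ or in $V$. Under (5), its value is therefore at most the maximum over the product $B_j$.

It follows that $\hat f$ maximizes $\langle g,\cdot\rangle$ over all of $K$. By the subgradient inequality, $\hat f$ minimizes $\psi$ over $K$, and (4) gives $O_j(\psi)=O_J(\psi)$.

Take a union bound over the queries of the ideal run. By induction on the queries, the two runs coincide outside an event $E$ with

$$\Pr[E]\le QJ\varepsilon\le1/(2n^2).$$

**Loss of the ideal run.** Let $D$ be the total loss of the ideal run minus $L_n(\bar f)$. Condition on the seed and all secrets. Each prediction of the ideal run is then a function of earlier labels only, because $K_j$ depends only on labels before block $j$. These predictions define a probability distribution $\hat P$ on $\{0,1\}^n$, so

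$$\mathbb Ee^{-D}=\mathbb E\big[\hat P(y)/P_{\bar f}(y)\big]=1.$$

In particular, $\mathbb E\max\{-D,0\}\le1$.

**Gain of the comparator.** Given $z_j$, the number of ones in the zero set of $Az_j$ is binomial with mean at most $\rho m=s$. Lemmas B.2 and C.1(a) give $\mathbb E\|u_j\|_1\ge\rho m/8$. By (2),

$$\mathbb E\Gamma\ge\frac{\log2}{16}\,\rho n\ge\frac{\rho n}{24}.$$

**Combining the bounds.** Outside $E$, equation (3) shows that the real regret is at least $D+\Gamma$. On $E$, it is at least $-L_n(f^\star)\ge-n\log n$, since $\rho\ge1/n$. Using $\Gamma\le n$, we get

$$\mathbb E\,\mathrm{Reg}(K,y)\ge\mathbb E\Gamma-1-\Pr[E]\,(n+n\log n)\ge\frac{\rho n}{24}-2\ge\frac{\rho n}{25}.$$

The last step uses $\rho n\ge q\ge1200$. The expectation is over the instance and the seed. Some fixed instance therefore attains the bound in expectation over the seed alone. ∎

### C.4 Proof of Corollary 3.1.1

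Take $\rho=\gamma\sqrt{R/(n\Lambda)}$ for a constant $\gamma\le1/8$. Then $\log(1/\rho)\le(1+\log(1/\gamma))\Lambda$, so

$$C\rho^2n\log(1/\rho)\le C\gamma^2\big(1+\log(1/\gamma)\big)R\le R$$

once $\gamma$ is small enough. Also $\rho^3n=\gamma^3R^{3/2}n^{-1/2}\Lambda^{-3/2}$ and $\rho n=\gamma\sqrt{nR/\Lambda}$. Theorem 3.1 gives the claim with $c'=\min\{c\gamma^3,\gamma/25\}$. ∎

## D PROOFS OF THE UPPER BOUNDS

### D.1 Proof of Lemma 4.1

We claim that, for every continuous $W:K\to[0,\infty)$ and every $t$,

$$\int_{\mathbb R}\max_fW(f)\,p(x-f_t)\,dx\le\max_fW(f)f_t+\max_fW(f)(1-f_t).\tag{6}$$

Call the two terms on the right $a_1$ and $a_0$, and put $a=a_0+a_1$. Then $W\le a$, so we may assume $a>0$. Let $\theta=a_1/a$. If $f_t>\theta$, then

$$W(f)\le a\theta/f_t\le a\big(1-(f_t-\theta)\big)\le ae^{-|f_t-\theta|}.$$

The same bound holds for $f_t<\theta$ by symmetry, and for $f_t=\theta$ because $W\le a$. The triangle inequality now gives $W(f)p(x-f_t)\le a\,p(x-\theta)$ for all $f$ and $x$. Integrating proves (6).

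Apply (6) to each coordinate in turn, taking $W$ to be the product of the factors for the other coordinates. Each application replaces a Laplace integral by a sum over one binary label. After $n$ steps we reach $\sum_y\max_fP_f(y)$. ∎

### D.2 Proof of Theorem 4.2

**Regret.** For $t=0,\dots,n$, define

$$Z_t=\int_{\mathbb R^{n-t}}\max_{f\in K}e^{-\eta L_t(f)}\prod_{r>t}p(\xi_r-f_r)\,d\xi_{t+1}\cdots d\xi_n.$$

Fix $t\ge1$ and $\xi=(\xi_{t+1},\dots,\xi_n)$, and put

$$W(f)=2^{-(n-t)}e^{-M_t(f;\xi)},\qquad I(\xi)=\int_{\mathbb R}\max_{f\in K}W(f)\,p(x-f_t)\,dx.$$

Then $\int I=Z_{t-1}$, and $I/Z_{t-1}$ is the marginal density of $(\xi_{t+1},\dots,\xi_n)$ under $\pi_t$.

Take any $f\in K$ and let $\Delta=|f_t-f_t^\xi|\le1$. Since $f^\xi$ maximizes $W$,

$$I(\xi)\ge W(f)\int_{\mathbb R}\max\{p(x-f_t),p(x-f^\xi_t)\}\,dx=W(f)\,(2-e^{-\Delta/2})\ge W(f)\,e^{\Delta/4}.$$

The last inequality holds at $\Delta=0$ and $\Delta=1$. It extends to $[0,1]$ because $2-e^{-\Delta/2}-e^{\Delta/4}$ is concave.

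The loss is $(1/\rho)$-Lipschitz on $[\rho,1-\rho]$, so $\eta\,|\ell(f_t,y_t)-\ell(f^\xi_t,y_t)|\le\Delta/4$. Thus

$$\max_{f\in K}W(f)\,e^{-\eta\ell(f_t,y_t)}\le I(\xi)\,e^{-\eta\ell(f_t^\xi,y_t)}.$$

Integrate over $\xi$. The map $a\mapsto e^{-\eta\ell(a,y_t)}$ is concave because $\eta\le1$, so Jensen's inequality gives

$$Z_t\le Z_{t-1}\,\mathbb E_{\pi_t}e^{-\eta\ell(f^\xi_t,y_t)}\le Z_{t-1}\,e^{-\eta\ell(\hat y_t,y_t)}.$$

We have $Z_n=\exp(-\eta\min_KL_n)$, and $Z_0\le e^{\mathcal R(K)}$ by Lemma 4.1. Multiplying over $t$ yields $\eta\,\mathrm{Reg}(K,y)\le\mathcal R(K)$.

**Implementation.** We use the following result of Applegate and Kannan (1991); see also Frieze et al. (1994).

> Let $U$ be a convex $G$-Lipschitz function on a cube of side $B$ in $\mathbb R^D$, given by an evaluation oracle. One can sample within total variation distance $\tau$ of the density proportional to $e^{-U}$ on the cube, using $\mathrm{poly}(D,B,G,1/\tau)$ evaluations and arithmetic operations.

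The function $U_t$ is convex, being a partial minimum of a jointly convex function over a convex set. It is $1$-Lipschitz in each coordinate, and one query evaluates it.

Outside $[0,1]$, $U_t$ grows with slope exactly one in each coordinate. Hence $\pi_t$ puts mass at most $ne^{-B}$ outside $[-B,1+B]^{n-t+1}$. Taking $B=\log(2n/\tau)$, we can sample within total variation distance $\tau$ of $\pi_t$ in time $\mathrm{poly}(n,1/\tau)$.

Set $\tau=\rho/(2n)$, and predict the average $\tilde y_t$ of $f_t^\xi$ over $\lceil\tau^{-2}\rceil$ independent samples. Then $\tilde y_t\in[\rho,1-\rho]$ and $\mathbb E|\tilde y_t-\hat y_t|\le2\tau$. The expected total loss increases by at most $2\tau n/\rho=1$. ∎

### D.3 Proof of Corollary 4.2.1

For $\rho\le1/2$, let $f^{(\rho)}=\rho+(1-2\rho)f$ and $K^{(\rho)}=\{f^{(\rho)}:f\in K\}$. An oracle for $K$ gives one for $K^{(\rho)}$.

The law $P_{f^{(\rho)}}$ is obtained from $P_f$ by flipping each label independently with probability $\rho$. Writing $T$ for this channel,

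$$\sum_{y'}\max_f\sum_yP_f(y)T(y'\mid y)\le\sum_y\max_fP_f(y),$$

so $\mathcal R(K^{(\rho)})\le\mathcal R(K)$. Also $P_{f^{(\rho)}}(y)\ge(1-\rho)^nP_f(y)\ge e^{-2\rho n}P_f(y)$. Applying Theorem 4.2 to $K^{(\rho)}$ therefore gives expected regret at most $4\mathcal R(K)/\rho+2\rho n+1$ against $K$.

Run this forecaster for each power of two $\rho\in[1/(2\sqrt n),1/2]$, and predict with the uniform Bayesian mixture of these runs. The mixture adds at most $\log n$ to the loss of any one run.

Let $R=\max\{\mathcal R(K),1\}\le n$. One of the runs has $\frac12\sqrt{R/n}\le\rho<\sqrt{R/n}$. The expected regret is thus at most $10\sqrt{nR}+1+\log n\le12\sqrt{nR}$. ∎

## E PROOF OF THEOREM 5.1

For every $\delta'>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of an $N$-vertex graph within $N^{1-\delta'}$ (Håstad, 1999; Zuckerman, 2007).

Given $G$ with $N\ge8$, set $\rho=1/N$, $m=N^2$, $s=N$ and $n=N^3$. Assign a block of $m$ rounds to each vertex $v$. Let $K$ consist of the vectors whose block $v$ equals $\rho+x_v/4+\rho u_v$, where

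$$u_v\in\mathcal U,\qquad x\in[0,1]^N,\qquad x_v+x_w\ge1\ \text{ for every edge }vw.$$

This description has $O(n)$ inequalities.

**Lower bound.** Fix $x$ to be $0$ on a maximum independent set and $1$ elsewhere. The resulting subclass is a product over blocks. The functional $\mathcal R$ is nonnegative, monotone under inclusion, and additive over products. Lemma 2.1 therefore gives $\mathcal R(K)\ge\alpha(G)N/3$.

**Upper bound.** For any feasible $x$, the set $\{v:x_v<1/2\}$ is independent. Apply Lemma B.1 with $f^\circ=\rho+x_v/4$ on block $v$. Each block in this set contributes at most $s=N$ to the exponent. Every other block has $f^\circ\ge1/8$ and contributes at most $8\rho s=8$. Applying Lemma B.3 to the $N$ parameters $x_v$ gives

$$\mathcal R(K)\le\alpha(G)N+8N+N\log(N^3+1)+N.$$

Thus $\mathcal R(K)/N$ is within a factor $O(\log N)$ of $\alpha(G)$. An $n^{1/3-\delta}$-approximation of $\mathcal R(K)$ would approximate $\alpha(G)$ within $O(N^{1-3\delta}\log N)$, which is NP-hard. ∎

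## F EXPANDED RELATED WORK

**Minimax Regret under Logarithmic Loss.** Many works bound or characterize the minimax regret of large classes (Cesa-Bianchi and Lugosi, 2001; Rakhlin and Sridharan, 2015; Bilodeau et al., 2020; Liu et al., 2024; Jia et al., 2025). These general results do not come with polynomial-time forecasters. The truncation in Appendix D.3 is standard in this literature. Mourtada (2023) identifies the Gaussian minimax regret of a convex body with the logarithm of its Wills functional, and proves a comparison inequality under contractions. Lemma 4.1 is similar in spirit, but compares two observation models over the same class.

**Efficient Forecasters.** Log-concave sampling has been used for portfolios (Kalai and Vempala, 2002), logistic regression (Foster et al., 2018), and linear prediction with a known design (Qian et al., 2024). Those methods sample a parameter from a posterior, whereas ours samples the unobserved labels. Random completions of the future appear in Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012), where the resulting bounds for Lipschitz losses depend on Rademacher complexity. The Jensen step in Theorem 4.2 is the usual argument for exp-concave losses (Cesa-Bianchi and Lugosi, 2006).

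Closest to our question is Bhatt et al. (2023), who study logarithmic loss with a maximum likelihood oracle and obtain sublinear regret by adding synthetic examples. Their contexts are smoothed and their classes need not be convex, so the settings differ.

**Oracle Lower Bounds.** Hazan and Koren (2016) separate optimization from online learning for finite sets of experts. Haghtalab et al. (2022) and Voitovych et al. (2026) prove related bounds for smoothed and simulable context processes. To our knowledge, Theorem 3.1 is the first separation between efficient and minimax regret for convex classes on a fixed design.

Revealing a hard instance in stages is a classical technique in oracle complexity (Nemirovski and Yudin, 1983). The matrix in Lemma C.1 is a standard random sampler (see Zuckerman, 1997). The reduction in Appendix E is related to the hardness of satisfying as many linear equalities as possible (Amaldi and Kann, 1995).
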